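# Implicit Regularization of AdaDelta: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Englert, Lazić, and Semler (2024) on continuous-time AdaDelta for non-smooth, homogeneous, definable networks. It gives tight rates for the loss and the parameter norm, and asserts convergence in direction to a Karush-Kuhn-Tucker (KKT) point of a margin maximization problem. We give a proof in four short lemmas that invokes no earlier result on implicit regularization. One clause needs correcting: a two-parameter example shows that directional convergence is false in the stated generality. We prove the rates, and the KKT property of every limit direction, under exactly the original assumptions. We prove directional convergence under one further condition, which holds for every decay schedule with the standard zero initialization, and for every initialization with constant or harmonic schedules. The example shows that the growth rate required by this condition is optimal.

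## 1 Introduction

When a homogeneous network has fitted its training data, gradient flow continues to change the classifier. Lyu and Li (2020) showed that all limit directions of the parameters are KKT directions for margin maximization. Ji and Telgarsky (2020) showed that, for definable networks, the limit direction is unique. Englert, Lazić, and Semler (2024, Theorem 2) stated the corresponding result for a generalization of AdaDelta (Zeiler, 2012) with time-varying decay coefficients.

Their argument has three layers. Five lemmas analyze the adapter, i.e. the vector of coordinate-wise learning rates. The conclusions are then imported from Wang, Meng, Chen, and Liu (2021, Theorems 2, 3, and 10). Directional convergence there rests on two Kurdyka-Łojasiewicz (KL) inequalities for unbounded domains, which Ji and Telgarsky developed for two regimes of the ratio between spherical and radial gradients. This raises the question:

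*Can the implicit regularization of AdaDelta be derived directly from standard non-smooth analysis?*

**Our contributions.** We give such a derivation. Beyond subdifferential calculus, it uses only the chain rule and the ordinary KL inequality on a bounded set, both of which the earlier route also needs. Specifically:

- we prove the rates, and that all limit directions are KKT directions, under the original assumptions (Theorem 3.(i) and (ii));
- we prove directional convergence under the additional condition in eq. (5) (Theorem 3.(iii));
- we show that **without an additional condition, the directional convergence asserted by Englert et al. is false**, as is Theorem 3 of Wang et al. (2021) from which they inherit it, and that our growth threshold is exact (Proposition 9).

The main simplification is Lemma 8. In a suitable bounded radial coordinate, the radial derivative of the margin is an integrable error, which we combine with the error caused by the adapter. A single potential absorbs both, and one differential inequality then yields the KKT conditions as well as convergence. No KL inequality at infinity and no case distinction are needed. Plain gradient flow is a special case, so this also shortens the proof of Ji and Telgarsky (2020, Theorem 3.1).

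**Further related work.** Several ingredients are known, and we prove each in the form we need. The cancellation and the energy estimate in Lemma 5 are due to Englert et al. (2024). The smoothed margin, its Cauchy-Schwarz estimate, and the selection of almost stationary times near a limit direction come from Lyu and Li (2020). The rescaling and the weighted norm in Lemma 7 come from Wang et al. (2021). Ji and Telgarsky (2020) use an approximate Euler identity like Lemma 6, apply KL inequalities to a smoothed margin, and invert the radius in proving one of them.

Schechtman and Schreuder (2025) view the normalized iterates of subgradient descent as a perturbed flow on the sphere, and characterize their limit points. Gronich and Vardi (2026) characterize limit directions of Adam. Łojasiewicz arguments with decaying perturbations go back at least to Huang and Takáč (2001) and Chill and Jendoubi (2003).

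Closest in spirit to Lemma 8 is the much longer argument of Do, Jentzen, and Kuckuck (2026), who prove finite spherical length for gradient flows of arbitrary definable $C^1$ potentials. They too use bounded radial and angular coordinates, and bound length by a Lyapunov function plus an integrable error. Their theorem does not cover the non-smooth adaptive flows considered here.

## 2 Preliminaries

The setting and both assumptions are those of Englert et al. (2024).

**Basic notation.** Products, quotients, powers, and inequalities of vectors are component-wise, and $\|\cdot\|$ is the Euclidean norm. We write $a\asymp b$ if $cb\le a\le Cb$ for positive constants $c,C$. Constants may depend on the trajectory but not on time. An *arc* is a locally absolutely continuous function of time. Relations involving derivatives of arcs are meant almost everywhere.

**The Clarke subdifferential.** For a locally Lipschitz $f$, the set $\partial f(v)$ is the convex hull of the limits of gradients at points tending to $v$. We use the following standard facts (Clarke, 1983, Chapter 2).

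- The map $\partial f$ is locally bounded and has a closed graph.
- If $\ell$ is $C^1$, then $\partial\sum_i\ell(f_i)\subseteq\sum_i\ell'(f_i)\,\partial f_i$.
- The usual differentiation formulas hold with equality for the logarithm of a positive function, for multiplication by a positive $C^1$ function, and for precomposition with a $C^1$ map whose derivative is surjective.

If $f$ is $L$-positively homogeneous, i.e. $f(\alpha v)=\alpha^Lf(v)$ for all $\alpha>0$, then $\partial f(\alpha v)=\alpha^{L-1}\partial f(v)$, and *Euler's identity* $\langle\xi,v\rangle=Lf(v)$ holds for all $\xi\in\partial f(v)$. Both facts are clear for gradients and pass to limits and convex hulls.

**Definable functions.** An o-minimal structure is a family of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. A function is *definable* if its graph belongs to the structure. We fix a structure in which $\exp$ is definable, and hence so are logarithms and real powers. Definability enters through two general facts.

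**Proposition 1** (Chain rule; Davis, Drusvyatskiy, Kakade, and Lee, 2020, Theorem 5.8). *Let $f\colon\mathbb R^k\to\mathbb R$ be locally Lipschitz and definable, and let $v$ be an arc. For almost all $t$, we have $(f\circ v)'(t)=\langle\xi,v'(t)\rangle$ for every $\xi\in\partial f(v(t))$.*

**Proposition 2** (KL inequality; Kurdyka, 1998; Bolte, Daniilidis, Lewis, and Shiota, 2007). *Let $G$ be positive, locally Lipschitz, and definable on a bounded open set, and let $c\in\mathbb R$. There exist an interval $I=[c-\nu,c+\nu]$ with $\nu>0$ and a continuous $m\colon I\to[0,\infty)$ such that $\int_I\mathrm dy/m(y)<\infty$ and*
$$\|\xi\|\ge m(G(x))\quad\text{whenever }G(x)\in I\text{ and }\xi\in\partial G(x).$$

The customary formulation is $\psi'(|G(x)-c|)\,\|\xi\|\ge1$ for $0<|G(x)-c|<2\nu$, where $\psi$ is increasing, continuous on $[0,2\nu)$, and $C^1$ on $(0,2\nu)$. This is Theorem 11 in the arXiv version of Bolte et al., applied to the lower semicontinuous hull of $G-c$. To obtain the form above, put $m(c)=0$ and $1/m(y)=\psi'(|y-c|)+|y-c|^{-1/2}$ elsewhere.

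**Predictor and loss functions.** Given examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\{\pm1\}$ for $i=1,\dots,n$, the total loss at $w\in\mathbb R^p$ is
$$\mathcal L(w)=\sum_{i=1}^n\ell\big(y^{(i)}\Phi(w,x^{(i)})\big),\qquad\text{where }\ell(z)=\mathrm e^{-z}\text{ or }\ell(z)=\log(1+\mathrm e^{-z}).$$

**Assumption 1.** *There is $L>0$ such that every $\Phi(\cdot,x)$ is locally Lipschitz, $L$-positively homogeneous, and definable.*

**Generalized AdaDelta flow trajectories.** Fix positive vectors $\delta,\varepsilon\in\mathbb R^p$ and a measurable schedule $\rho\colon[0,\infty)\to[0,1]^p$. A trajectory consists of arcs $g,h,w\colon[0,\infty)\to\mathbb R^p$ that satisfy, for some $u(t)\in\partial\mathcal L(w(t))$,
$$g'=(\mathbf 1-\rho)(u^2-g),\tag{1}$$
$$h'=(\mathbf 1-\rho)\big((w')^2-h\big),\tag{2}$$
$$w'=-\sqrt{\frac{\varepsilon+h}{\delta+g}}\;u.\tag{3}$$
We write $R_j(t)=\int_0^t(1-\rho_j(\tau))\,\mathrm d\tau$.

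**Assumption 2.** *(i) $R_j(t)\to\infty$ for every $j$. (ii) $g(0),h(0)\ge\mathbf 0$. (iii) $\mathcal L(w(t_0))<\ell(0)$ for some $t_0$.*

**KKT conditions and margin maximization.** With $\chi=\sqrt[4]{\varepsilon/\delta}$, the relevant problem is
$$\text{minimize }\tfrac12\|w/\chi\|^2\quad\text{subject to }y^{(i)}\Phi(w,x^{(i)})\ge1\text{ for all }i.\tag{4}$$
Put $v=w/\chi$ and $q_i(v)=y^{(i)}\Phi(\chi v,x^{(i)})$. In these coordinates, $w$ is a *KKT point* of eq. (4) if and only if $q_i(v)\ge1$ for all $i$, and $v\in\sum_i\mu_i\,\partial q_i(v)$ for some $\mu_i\ge0$ that vanish whenever $q_i(v)>1$. The *direction* of $w$ is $w/\|w\|$.

## 3 Main result

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for either loss.*

*(i) $\mathcal L(w(t))=\Theta\Big(\dfrac1{t(\log t)^{2-2/L}}\Big)$ and $\|w(t)\|=\Theta\big((\log t)^{1/L}\big)$.*

*(ii) Every limit point of $w(t)/\|w(t)\|$ as $t\to\infty$ is the direction of a KKT point of eq. (4).*

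*(iii) The parameters $w(t)$ converge in direction to a KKT point of eq. (4), provided that for every $j$,*
$$\frac{g_j(0)}{\delta_j}=\frac{h_j(0)}{\varepsilon_j}\qquad\text{or}\qquad\int_2^\infty\frac{\mathrm e^{-R_j(t)}}{t\log t}\,\mathrm dt<\infty.\tag{5}$$

**Remark 4.** The statement of Englert et al. consists of (i), and of (iii) without eq. (5). The first alternative in eq. (5) holds for AdaDelta's standard initialization $g(0)=h(0)=\mathbf 0$. The second holds as soon as $R_j(t)\ge(1+c)\log\log\log t$ for some $c>0$ and all large $t$. For comparison, constant coefficients give $R_j\asymp t$, and harmonic schedules give $R_j\asymp\log t$.

We begin by solving for the rescaled adapter
$$\beta=\sqrt{\frac{\mathbf 1+h/\varepsilon}{\mathbf 1+g/\delta}},$$
in terms of which eq. (3) reads $w'=-\chi^2\beta u$. This is the only step specific to AdaDelta.

**Lemma 5.** *Each $\beta_j$ is a positive arc that moves monotonically towards $1$ without crossing it, and $|\beta_j(t)-1|\asymp|\beta_j(0)-1|\,\mathrm e^{-R_j(t)}$.*

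*Proof.* We drop the index $j$. By eqs. (1) and (2), $\mathrm e^Rg$ and $\mathrm e^Rh$ are nondecreasing. Hence $g,h\ge0$, and $\beta$ is a positive arc. With $A=1+g/\delta$, the same equations read
$$A'=R'\,(1+u^2/\delta-A),\qquad(\beta^2A)'=R'\,(1+\beta^2u^2/\delta-\beta^2A).$$
Subtracting $\beta^2$ times the first from the second leaves $A\,(\beta^2)'=R'\,(1-\beta^2)$, so
$$\beta(t)^2-1=(\beta(0)^2-1)\exp\Big(-\int_0^tR'/A\Big).\tag{6}$$
Thus $\beta$ is monotone and stays between $\beta(0)$ and $1$. By Proposition 1, the positive total loss decreases at rate at least $\chi^2\beta u^2$, so $\int_0^\infty u^2<\infty$. Integrating eq. (1) now gives
$$0\le R(t)-\int_0^t\frac{R'}A\le\frac1\delta\int_0^tR'g\le\frac1\delta\Big(g(0)+\int_0^\infty u^2\Big).$$
Hence the exponential in eq. (6) is $\asymp\mathrm e^{-R(t)}$. $\square$

For both losses we use the same smoothed margin and its normalization:
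$$Q(v)=\log\frac{\ell(0)}{\mathcal L(\chi v)},\qquad\gamma(v)=\frac{Q(v)}{\|v\|^L}.$$
Abbreviating $\mathcal L(\chi v)$ to $\mathcal L$, eq. (3) becomes
$$v'=\mathcal L\,\beta\,\xi,\qquad\text{where }\xi=-\chi u/\mathcal L\in\partial Q(v).\tag{7}$$
The second lemma says that $Q$ satisfies Euler's identity up to a bounded nonnegative error.

**Lemma 6.** *Suppose $Q(v)>0$ and $\xi\in\partial Q(v)$. Then, at $v$:*

*(i) $Q\le q_i$ for all $i$, and $\xi=\sum_i\lambda_i\xi_i$ with $\xi_i\in\partial q_i(v)$ and $0\le\lambda_i\le\mathrm e^{1+Q-q_i}$;*

*(ii) $0\le\langle\xi,v\rangle-LQ\le L(1+\log n)$.*

*In particular, $v\neq\mathbf 0$, and $\gamma(v)$ and $\xi/\|v\|^{L-1}$ are bounded uniformly in such $v$ and $\xi$.*

*Proof.* Let $f(z)=\log(\ell(0)/\ell(z))$. Its derivative is $1$ for the exponential loss and $(1-\mathrm e^{-\ell})/\ell$ for the logistic loss, so $f'$ is nondecreasing with values in $(0,1]$. Since $f(0)=0$, $\ell(z)\le\mathrm e^{-z}$, and $\ell(0)\ge1/\mathrm e$, we have
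$$f(z)\le zf'(z)\le z\le f(z)+1\quad\text{for }z\ge0.$$
The weights $\pi_i=\ell(q_i)/\mathcal L$ sum to $1$, and $f(q_i)=Q+\log(1/\pi_i)>0$. Therefore $q_i>0$ and
$$Q\le q_if'(q_i)\le q_i\le Q+1+\log(1/\pi_i).\tag{8}$$
Subdifferential calculus gives $\xi=\sum_i\lambda_i\xi_i$ with $\lambda_i=\pi_if'(q_i)\le\pi_i$, so eq. (8) implies (i). By Euler's identity, $\langle\xi,v\rangle=L\sum_i\pi_iq_if'(q_i)$. Averaging eq. (8) with the weights $\pi_i$, whose entropy is at most $\log n$, gives (ii). The last assertion follows from (i) by homogeneity, because $q_i$ and $\partial q_i$ are bounded on the unit sphere. $\square$

Next we show that the normalized margin has a positive limit, which reduces the rates to a scalar differential inequality.

**Lemma 7.** *Along the trajectory, $\gamma$ tends to some $\gamma_*\in(0,\infty)$, and Theorem 3.(i) holds.*

*Proof.* By Proposition 1 and eq. (7), $Q'=\mathcal L\langle\xi,\beta\xi\rangle\ge0$. Thus $Q>0$ from time $t_0$ on, and Lemma 6 applies. Let $N=\|v/\sqrt\beta\|$, and let $\kappa=\sum_j|(\log\beta_j)'|$, which is integrable by Lemma 5. Differentiating $N^2=\sum_jv_j^2/\beta_j$ gives $(\log N)'\le\mathcal L\langle\xi,v\rangle/N^2+\kappa$. Hence
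$$\begin{aligned}
(\log Q)'&\ge\frac{\mathcal L\,\langle\xi,v\rangle^2}{QN^2}&&\text{by Cauchy-Schwarz}\\
&\ge L\,\frac{\mathcal L\,\langle\xi,v\rangle}{N^2}&&\text{by Lemma 6.(ii)}\\
&\ge L(\log N)'-L\kappa.
\end{aligned}$$
So $\log(Q/N^L)+L\int_{t_0}^t\kappa$ is nondecreasing. It is bounded above, because $\gamma$ is bounded and $N/\|v\|\to1$. It therefore has a finite limit, and so does $\log\gamma$.

Now $Q\asymp\|v\|^L$ on $[t_0,\infty)$. By Lemma 6 we have $LQ/\|v\|\le\|\xi\|=O(\|v\|^{L-1})$, so $\|\xi\|\asymp Q^{1-1/L}$ and $Q'\asymp\mathrm e^{-Q}Q^{2-2/L}$. Separating variables,
$$\int_{Q(v(t_0))}^{Q(v(t))}\mathrm e^yy^{2/L-2}\,\mathrm dy\asymp t-t_0.$$
Thus $Q\to\infty$, and by l'Hôpital's rule $\mathrm e^QQ^{2/L-2}\asymp t$ for large $t$. Hence $Q/\log t\to1$, and both rates follow from $\mathcal L=\ell(0)\mathrm e^{-Q}$ and $\|v\|\asymp Q^{1/L}$. $\square$

To follow the direction, define
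$$\theta=\frac v{\|v\|},\qquad\zeta=\frac\xi{\|v\|^{L-1}},\qquad r=\zeta-L\gamma\theta.$$
The quotient rule gives $r/\|v\|\in\partial\gamma(v)$. The vector $r$ will also be the residual in the KKT conditions.

We change time to $s=\int_{t_0}^t\mathcal L\,\|v\|^{L-2}$, and write a dot for $\mathrm d/\mathrm ds$. This change is $C^1$ with positive derivative, so it preserves arcs and null sets. By eq. (7) and Lemma 7,
$$\dot v=\|v\|\,\beta\zeta,\qquad\frac{\mathrm ds}{\mathrm dt}\asymp\frac1{t\log t}\quad\text{for large }t.\tag{9}$$
In particular $s\to\infty$. All errors will be bounded by
$$\sigma=K\big(\|\beta-\mathbf 1\|+(\log t)^{-1/2}\big),$$
where $K$ is a sufficiently large constant. By Lemma 5, for $t\ge2$ this is a positive arc that decreases to $0$.

**Lemma 8.** *On some half-line $[s_0,\infty)$ there is an arc $V$ that has a finite limit and satisfies*
$$\|\dot\theta\|\le\|r\|+\sigma\le2\dot V+4\sigma.$$

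*Proof.* Since $\zeta$ is bounded, we may assume $\|\beta\zeta-\zeta\|\le\sigma$. By eq. (9), $\dot\theta$ is the projection of $\beta\zeta$ onto $\theta^\perp$. The vectors $\zeta$ and $r$ have the same projection, which gives the first inequality.

Put $z=\|v\|^{-L/2}$, so that $z\asymp(\log t)^{-1/2}$. Lemma 6.(ii) says that
$$0\le\langle r,\theta\rangle\le L(1+\log n)\,z^2.\tag{10}$$
The lower bound gives $\langle r,\zeta\rangle\ge\|r\|^2$, and so by the chain rule
$$\dot\gamma=\langle r,\beta\zeta\rangle\ge\|r\|^2-\sigma\|r\|\ge\tfrac12\big(\|r\|^2-\sigma^2\big).\tag{11}$$

Consider the positive definable function $G(x,a)=\gamma(a^{-2/L}x)$ on the bounded open set where $\|x\|<2$, $0<a<1$, and $Q(a^{-2/L}x)>0$. Let $I$ and $m$ be given by Proposition 2 for $G$ and $c=\gamma_*$. For large $s$, the point $(\theta,z)$ is in this set, and $G(\theta,z)=\gamma(v)$ is in the interior of $I$. From $r/\|v\|\in\partial\gamma(v)$ we obtain
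$$\Big(r,\,-\frac{2\langle r,\theta\rangle}{Lz}\Big)\in\partial G(\theta,z).$$
By eq. (10), the last component is $O(z)$, so its absolute value is at most $\sigma$ if $K$ is large enough. Therefore
$$0\le m(\gamma)\le\|r\|+\sigma.\tag{12}$$

Now define
$$V=\int_{\min I}^{\gamma}\frac{\mathrm dy}{m(y)+\sigma}.$$
This is a $C^1$ function of $(\gamma,\sigma)$, hence an arc. By dominated convergence, it tends to $\int_{\min I}^{\gamma_*}\mathrm dy/m(y)<\infty$. Finally,
$$\begin{aligned}
2\dot V&\ge\frac{2\dot\gamma}{m(\gamma)+\sigma}&&\text{since }\dot\sigma\le0\\
&\ge\frac{\|r\|^2}{m(\gamma)+\sigma}-\frac{\sigma^2}{m(\gamma)+\sigma}&&\text{by eq. (11)}\\
&\ge\frac{\|r\|^2}{\|r\|+2\sigma}-\sigma&&\text{by eq. (12)}\\
&\ge\|r\|-3\sigma&&\text{since }\|r\|^2\ge\|r\|^2-4\sigma^2.\qquad\square
\end{aligned}$$

Integrating this inequality over unit intervals gives the KKT property, and integrating it over the half-line gives convergence.

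*Proof of Theorem 3.* Part (i) is in Lemma 7. The map $\theta\mapsto\chi\theta/\|\chi\theta\|=w/\|w\|$ is a homeomorphism of the sphere, so for the other parts it suffices to study $\theta$.

For (ii), suppose $s_k\to\infty$ and $\theta(s_k)\to\theta_*$. Since $V$ converges and $\sigma\to0$, Lemma 8 gives
$$\int_{s_k}^{s_k+1}\big(\|\dot\theta\|+\|r\|\big)\,\mathrm ds\to0.$$
After increasing each $s_k$ by at most $1$, we may therefore assume also that eq. (7) holds at $s_k$ and that $r(s_k)\to\mathbf 0$. Thus $\zeta(s_k)\to L\gamma_*\theta_*$. By Lemma 6.(i) and homogeneity, at these times
$$q_i(\theta)\ge\gamma,\qquad\zeta\in\sum_i\lambda_i\,\partial q_i(\theta),\qquad0\le\lambda_i\le\exp\big(1-\|v\|^L(q_i(\theta)-\gamma)\big).$$
Pass to a subsequence along which the bounded coefficients and subgradients converge. We obtain $q_i(\theta_*)\ge\gamma_*$ and $L\gamma_*\theta_*\in\sum_i\lambda_i^*\,\partial q_i(\theta_*)$ with $\lambda_i^*\ge0$. Because $\|v\|\to\infty$, we have $\lambda_i^*=0$ whenever $q_i(\theta_*)>\gamma_*$. Hence $v_*=\gamma_*^{-1/L}\theta_*$ satisfies the KKT conditions with $\mu_i=\gamma_*^{-2/L}\lambda_i^*/L$.

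For (iii), the first alternative in eq. (5) means that $\beta_j(0)=1$. So Lemma 5 and eq. (5) make $\sigma/(t\log t)$ integrable over $t\ge2$. By eq. (9), this gives $\int_{s_0}^\infty\sigma\,\mathrm ds<\infty$, and then Lemma 8 gives $\int_{s_0}^\infty\|\dot\theta\|\,\mathrm ds<\infty$. Thus $\theta$ converges, and (ii) identifies its limit. $\square$

## 4 Counterexample

This section is not needed for Theorem 3. It shows that eq. (5) cannot be omitted.

Take two neurons with square activation, $\Phi(w,x)=(w_1x)^2+(w_2x)^2$, the single example $(x,y)=(1,1)$, either loss, and
$$\delta=\varepsilon=w(0)=h(0)=(1,1),\qquad g(0)=(0,0).$$
Assumption 1 holds with $L=2$, and Assumption 2.(ii) and (iii) hold with $t_0=0$. Every direction maximizes the margin, so nothing opposes a drift caused by the adapter.

**Proposition 9.** *Let $\varrho\colon[0,\infty)\to[0,1]$ be measurable, and suppose that $R_0(t)=\int_0^t(1-\varrho)$ satisfies*
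$$R_0(t)\to\infty\qquad\text{and}\qquad\int_2^\infty\frac{\mathrm e^{-R_0(t)}}{t\log t}\,\mathrm dt=\infty,$$
*as does for instance $R_0(t)=\log\log\log(t+\mathrm e^{\mathrm e})$. Then there is a schedule $\rho$ with $R_1,R_2\ge R_0$, hence satisfying Assumption 2.(i), for which $w(t)$ in the example above does not converge in direction.*

*Proof.* For any measurable schedule, substituting eq. (3) into eq. (2) gives a differential equation that is measurable in time and smooth in the state. By Carathéodory's theorem it has a unique maximal solution. As in the derivation of eq. (6), this solution has $g,h\ge\mathbf 0$ and $1<\beta_j\le\sqrt2$. Moreover $\nabla\mathcal L$ is bounded, so $w$, $g$, and $h$ grow at most linearly, and the solution is global.

We have $w_j'=2|\ell'(\|w\|^2)|\,\beta_jw_j$. Hence $w$ stays positive, and
$$\big(\log(w_2/w_1)\big)'=2|\ell'(\|w\|^2)|\,(\beta_2-\beta_1).\tag{13}$$
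For each schedule satisfying Assumption 2.(i), Theorem 3.(i) gives $|\ell'(\|w\|^2)|\asymp\mathcal L(w)\asymp1/(t\log t)$ for large $t$.

Suppose the schedule has been chosen up to some finite time, and consider continuing it forever with $\rho=(0,\varrho)$. By Lemma 5, this continuation has $\beta_1-1\asymp\mathrm e^{-t}$ and $\beta_2-1\asymp\mathrm e^{-R_0(t)}$. The integral of eq. (13) then diverges to $+\infty$, so $w_2/w_1\to\infty$. Symmetrically, continuing forever with $\rho=(\varrho,0)$ gives $w_2/w_1\to0$.

We may therefore alternate two phases. Use $(0,\varrho)$ until at least one unit of time has passed and $w_2/w_1\ge2$. Then use $(\varrho,0)$ until at least one further unit has passed and $w_2/w_1\le1/2$. Every phase ends in finite time, and together they cover $[0,\infty)$. The resulting schedule has $\rho_1,\rho_2\le\varrho$, so $R_1,R_2\ge R_0$. Its trajectory has both $w_2/w_1\ge2$ and $w_2/w_1\le1/2$ at arbitrarily late times. $\square$

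Proposition 9 contradicts the directional convergence in Englert et al. (2024, Theorem 2). The error does not originate in their lemmas. By Lemma 5, the example has $\beta\to\mathbf 1$ with $(\log\beta)'$ integrable, just as they prove. It thus meets the hypotheses of Wang et al. (2021, Theorem 3), and refutes that theorem as well. The example does not affect the results of Wang et al. on rates and on limit points.

## 5 Conclusion

The rates and the KKT characterization for generalized AdaDelta follow from an explicit formula for the adapter, a margin estimate, and one application of the bounded KL inequality. Uniqueness of the limit direction depends also on how quickly the adapter settles. By Theorem 3 and Proposition 9, for $R_0=\int_0^t(1-\varrho)\to\infty$, the lower bounds $R_j\ge R_0$ guarantee uniqueness for all admissible networks and initializations if and only if $\int_2^\infty\mathrm e^{-R_0(t)}/(t\log t)\,\mathrm dt$ is finite.

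Our counterexample uses different schedules in its two coordinates. We leave open whether directional convergence can also fail when all coordinates share one schedule.
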